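# A chain condition for the solvability of strong vector equilibrium problems and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex pointed cone in a Banach space. We prove that all strong vector variational inequalities with a continuous $C$-monotone operator and a weakly compact convex feasible set are solvable if and only if $C$ contains no uncountable weakly null set. On the same feasible sets, this condition also characterizes the existence of strong saddle points for all continuously differentiable concave-convex functions, and the solvability of two classes of strong equilibrium problems under a joint continuity assumption. In a reflexive space the condition means that $C$ has a base. For the positive cone of $\mathcal C(K)$ it means that $K$ has the countable chain condition, and in this case operators that are monotone and hemicontinuous on the whole space are also covered. Finally, for cone-semicontinuous subconcavelike-subconvexlike functions on compact sets, and convex pointed cones with nonempty interior that need not be closed, strong saddle points always exist exactly when $C\cap(-\operatorname{cl}C)=\{0\}$.

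**Keywords:** strong vector equilibrium problems, strong cone saddle points, strong vector variational inequalities, cones without a base, countable chain condition

**AMS Subject Classification:** 49J40; 90C47; 46B40; 46B26

## 1 Introduction

Optimization problems, saddle point problems and variational inequalities are instances of the *equilibrium problem* (see [6, 13])

$$\text{find } \bar a\in A \text{ such that } \psi(\bar a,b)\ge 0 \text{ for all } b\in B, \tag{EP}$$

where $\psi:A\times B\to\mathbb R$. For a bifunction $\varphi$ with values in a space $Z$ ordered by a convex pointed cone $C$, the counterpart of Pareto optimality is the *strong vector equilibrium problem*

$$\text{find } \bar a\in A \text{ such that } \varphi(\bar a,b)\notin -C\setminus\{0\} \text{ for all } b\in B. \tag{VEP}$$

The *weak* problem has $\operatorname{int}C$ in place of $C\setminus\{0\}$. If $\mu$ is any nonzero positive functional, a solution of (EP) for $\psi=\mu\circ\varphi$ solves the weak problem. To obtain a strong solution in this way one usually takes $\mu$ strictly positive, which is possible only if $C$ has a base.

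Chen and Hou [10] raised the problem of the existence of solutions for strong vector variational inequalities. One group of answers applies fixed point or KKM arguments directly to the strong problem, under additional assumptions on the data [2, 9, 14, 15]. Another group keeps the natural assumptions of the scalar theory and requires a base. This is the approach of Gong [18] and of Bigi, Capătă and Kassay [5], who treat (VEP), strong saddle points and strong variational inequalities together. Earlier results on cone saddle points are due to Tanaka [24, 25].

These are sufficient conditions, and they do not tell whether the base reflects a real obstruction or only the method of proof. In vector optimization there is no obstruction: a nonempty compact set has efficient points for every closed convex pointed cone (see [7], and [23] for a larger class of cones). Moreover, in a separable Banach space every such cone has a base. For closed cones in Banach spaces the question therefore concerns equilibria with values in nonseparable spaces. Such spaces arise when uncountably many criteria are compared pointwise, or when payoff streams are compared by their asymptotic behaviour.

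This paper identifies the obstruction: it is the presence in $C$ of an *uncountable weakly null set*. Section 2 introduces the condition that excludes such sets and shows that it is strictly weaker than the existence of a base. In Section 3 we prove that it is sufficient for (VEP) on weakly compact sets, provided that the bifunction is jointly continuous in a suitable sense and the scalarized problems have a nonempty-valued solution map with closed graph. When the condition fails, we construct a biaffine game with no strong solution.

Section 4 shows that the condition characterizes the cones for which all continuously differentiable concave-convex functions on weakly compact convex sets have strong saddle points. It also gives the exact cone condition for the class of functions in [5, Theorem 4.1], where the base turns out to be superfluous for closed cones. Section 5 characterizes the cones for which the strong Stampacchia and Minty inequalities with continuous monotone operators are always solvable on weakly compact convex sets. Hemicontinuous operators are covered when $Z=\mathcal C(K)$ has its pointwise order and the operator is monotone and hemicontinuous on the whole space.

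## 2 Preliminaries

All vector spaces are real and all feasible sets are nonempty. Except in the second part of Section 4, $Z$ is a Banach space and $C\subseteq Z$ is a closed convex cone with $C\cap(-C)=\{0\}$. Its interior may be empty. We write $z\le_C z'$ if $z'-z\in C$, and

$$C^*=\{\mu\in Z^*: \mu\ge0 \text{ on } C\},\qquad C^\sharp=\{\mu\in Z^*:\mu>0\text{ on } C\setminus\{0\}\}.$$

A nontrivial cone $C$ has a base exactly when $C^\sharp\neq\emptyset$. The set $C^*$ always carries the norm topology. Pointedness gives $C+(C\setminus\{0\})\subseteq C\setminus\{0\}$. Separating $-c$ from $C$ shows that

$$\text{for each } c\in C\setminus\{0\} \text{ there is } \mu\in C^* \text{ with } \mu(c)>0. \tag{1}$$

For $\varphi:A\times B\to Z$ and $\mu\in C^*$, the solution set of the scalarized problem is

$$S(\mu)=\{a\in A:\mu(\varphi(a,b))\ge0 \text{ for all } b\in B\}.$$

A pair $(\bar x,\bar y)$ is a *strong $C$-saddle point* of $f:X\times Y\to Z$ if neither $f(x,\bar y)-f(\bar x,\bar y)$ nor $f(\bar x,\bar y)-f(\bar x,y)$ belongs to $C\setminus\{0\}$, for any $x\in X$ and $y\in Y$. On $A=B=X\times Y$ put

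$$\varphi_f\big((x,y),(u,v)\big)=f(x,v)-f(u,y).$$

Taking $u=\bar x$ or $v=\bar y$ shows that every solution of (VEP) for $\varphi_f$ is a strong $C$-saddle point of $f$ [5, Proposition 4.1].

A compact Hausdorff space $K$ is *ccc* if every family of pairwise disjoint nonempty open subsets is countable. We need four classical facts.

**Lemma 2.1** *Let $W$ be a weakly compact subset of a Banach space $V$.*

*(i) [1] There is an injective bounded linear operator from the closed linear span of $W$ into some $c_0(I)$.*

*(ii) [12] There are a reflexive space $R$, with closed unit ball $B_R$, and an injective bounded linear operator $J:R\to V$ such that $W\subseteq J(B_R)$.*

*(iii) [20] Every nonempty subset of $W$ has nonempty relatively weakly open subsets of arbitrarily small norm diameter.*

*(iv) [22] If $V=\mathcal C(K)$ and $K$ is ccc, then $W$ is separable.*

The following notion is the subject of the paper.

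**Definition 2.1** A subset $\Gamma$ of a Banach space is *weakly null* if every weak neighbourhood of $0$ contains all but finitely many points of $\Gamma$. The cone $C$ satisfies the *chain condition* if every weakly null subset of $C$ is countable.

If $\Gamma$ is weakly null, then $\Gamma\cup\{0\}$ is weakly compact, and each continuous linear functional vanishes at all but countably many points of $\Gamma$. The next lemma adapts to cones a known argument about $G_\delta$ points of weakly compact sets (compare [4]).

**Lemma 2.2** *The following conditions are equivalent:*

*(i) $C$ satisfies the chain condition;*

*(ii) for each weakly compact $W\subseteq C$ there is $\nu\in C^*$ with $\nu>0$ on $W\setminus\{0\}$.*

**Proof.** The preceding observation shows that (ii) implies (i).

Assume (i), and let $T$ be the operator of Lemma 2.1(i) for $W$. Choose a maximal set $\Gamma\subseteq W\setminus\{0\}$ whose points have images under $T$ with pairwise disjoint supports. Each coordinate of $T$ is nonzero at no more than one point of $\Gamma$. Hence any weak accumulation point $w$ of $\Gamma$ satisfies $Tw=0$, that is, $w=0$. Since $W$ is weakly compact, $\Gamma$ is weakly null and thus countable.

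The union $I_0$ of these supports is therefore countable. By maximality, $W\setminus\{0\}$ is the union of the weakly compact sets

$$\{w\in W:|(Tw)(i)|\ge 1/n\},\qquad i\in I_0,\ n\ge1.$$

By (1), it is then covered by countably many half-spaces $\{\mu_n>0\}$ with $\mu_n\in C^*$ and $\|\mu_n\|\le1$. Take $\nu=\sum_n2^{-n}\mu_n$. □

**Proposition 2.1**

*(i) If $C^\sharp\neq\emptyset$, then $C$ satisfies the chain condition. The converse holds if $Z$ is reflexive.*

*(ii) If all weakly compact subsets of $Z$ are separable, then $C$ satisfies the chain condition.*

*(iii) The positive cone of $\mathcal C(K)$ satisfies the chain condition if and only if $K$ is ccc.*

**Proof.** Part (i) follows from Lemma 2.2, with $W=\{c\in C:\|c\|\le1\}$ for the converse.

In (ii), a weakly null set $\Gamma$ lies in a separable subspace, whose points are separated by countably many functionals. All of these vanish on $\Gamma$ outside a countable subset, so $\Gamma$ is countable.

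If $K$ is ccc, apply (ii) and Lemma 2.1(iv). Otherwise Urysohn's lemma gives uncountably many disjointly supported nonnegative functions $h_i$ of norm one. They form a weakly null set, because $\sum_i|z^*(h_i)|\le\|z^*\|$ for all $z^*\in\mathcal C(K)^*$. □

**Example 2.1** Gaifman [17] constructed a Boolean algebra whose Stone space $K$ is ccc and carries no strictly positive measure. The positive cone of this $\mathcal C(K)$ has nonempty interior and satisfies the chain condition, but it has no base.

The chain condition fails for the pointwise order of $\ell^p(I)$ when $I$ is uncountable and $1<p\le\infty$. It also fails in $\ell^\infty/c_0=\mathcal C(\beta\mathbb N\setminus\mathbb N)$, where a stream $z$ is nonnegative if $\liminf_n z_n\ge0$.

We also use a selection result of the type proved by Christensen [11]. Its standard proof is included.

**Lemma 2.3** *Let $P$ be a complete metric space and $A$ a weakly compact subset of a Banach space. Suppose $S:P\rightrightarrows A$ has nonempty values and a closed graph in $P\times(A,\mathrm{weak})$. Then $S$ has a norm continuous selection defined on a dense $G_\delta$ subset of $P$.*

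**Proof.** By Zorn's lemma and compactness, the graph contains a minimal closed set $M$ whose sections $M(p)$ are all nonempty. Let $U\subseteq P$ be nonempty and open, and let $n\ge1$. By Lemma 2.1(iii), there is a weakly open set $V$ such that $M(U)\cap V$ is nonempty and has diameter less than $1/n$.

The set $U'=\{p\in U:M(p)\subseteq V\}$ is open, since $M$ is closed and $A$ is weakly compact. It is nonempty, since otherwise $M\setminus(U\times V)$ would contradict minimality. Thus the union $G_n$ of all open sets whose image under $M$ has diameter less than $1/n$ is dense. On $\bigcap_nG_n$ the map $M$ is single-valued and norm continuous. □

Finally, we recall the scalar existence theorems.

**Lemma 2.4** *Let $A$ be a compact convex subset of a Hausdorff topological vector space. Let $\psi:A\times A\to\mathbb R$ vanish on the diagonal and be convex in its second variable.*

*(i) [13] If $\psi$ is upper semicontinuous in its first variable, then (EP) has a solution.*

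*(ii) [6] Suppose $\psi$ is lower semicontinuous in its second variable and, for all $a,b\in A$,*

$$\psi(a,b)+\psi(b,a)\le0,\qquad \limsup_{t\downarrow0}\psi(a+t(b-a),b)\le\psi(a,b).$$

*Then the solution set of (EP) is nonempty and equals $\{a\in A:\psi(b,a)\le0\text{ for all } b\in A\}$.*

## 3 Necessary and sufficient conditions for strong solutions

Lemma 2.2 gives a functional that detects every improvement available at a fixed point $a$, when these improvements lie in a weakly compact set. However, scalarizing with that functional produces a different point, with different improvements. The next lemma breaks this circle. It builds a compact set of weights, applies Lemma 2.2 once more to the whole set, and then chooses the weight by a category argument.

**Lemma 3.1** *Suppose $C$ satisfies the chain condition. Let $G$ be a dense $G_\delta$ subset of $C^*$, $B$ a compact space, and $g:G\times B\to(Z,\mathrm{weak})$ a continuous map such that*

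$$\mu(g(\mu,b))\le0\quad\text{for all }\mu\in G,\ b\in B. \tag{2}$$

*Then the set of all $\mu\in G$ with $g(\mu,B)\cap C\subseteq\{0\}$ is dense in $C^*$.*

**Proof.** Let $\rho$ be a complete metric inducing the topology of $G$. Fix $\mu_1\in G$ and $\varepsilon>0$. We find a suitable $\mu$ with $\rho(\mu,\mu_1)\le\varepsilon$.

*Step 1.* For $\lambda\in G$, the set $g(\lambda,B)\cap C$ is weakly compact. By Lemma 2.2 there is $\nu_\lambda\in C^*$ that is positive at each of its nonzero points. For $n\ge1$ put

$$H(\lambda,n)=\{c\in C:\|c\|\le n,\ \nu_\lambda(c)\ge1\},\qquad O(\lambda,n)=\Big\{\mu\in C^*:\inf_{H(\lambda,n)}\mu>0\Big\},$$

with $\inf\emptyset=+\infty$. The set $O(\lambda,n)$ is open in $C^*$ because $H(\lambda,n)$ is bounded. It is dense because it contains $\mu+t\nu_\lambda$ for all $\mu\in C^*$ and $t>0$.

*Step 2.* We define finite sets $D_1\subseteq D_2\subseteq\dots\subseteq G$, starting from $D_1=\{\mu_1\}$. Given $D_n$, let

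$$O_n=\bigcap_{\lambda\in D_n}O(\lambda,n).$$

This set is open and dense in $C^*$, so $G\cap O_n$ is dense in $G$. We obtain $D_{n+1}$ by adding to $D_n$, for each $\lambda\in D_n$, one point of $G\cap O_n$ at $\rho$-distance less than $2^{-n}\varepsilon$ from $\lambda$.

Let $D=\bigcup_nD_n$, and let $Q$ be the closure of $D$ in $G$. Every point of $Q$ is within distance $2^{1-n}\varepsilon$ of the finite set $D_n$. Hence $Q$ is complete and totally bounded, so it is compact. It also lies within distance $\varepsilon$ of $\mu_1$.

The sets $O_n$ decrease. Thus, for fixed $n$, the points added near a given $\lambda\in D$ at all late stages belong to $O_n$, and they converge to $\lambda$. Therefore $Q\cap O_n$ is open and dense in $Q$.

Consider the weakly closed set

$$L=\{c\in C:\nu_\lambda(c)=0\text{ for all }\lambda\in D\}.$$

We claim that

$$\mu\in\bigcap_nO_n,\quad c\in C,\quad \mu(c)\le0\qquad\Longrightarrow\qquad c\in L. \tag{3}$$

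Indeed, suppose $\nu_\lambda(c)>0$ for some $\lambda\in D$. For large $n$ we have $\lambda\in D_n$ and $c/\nu_\lambda(c)\in H(\lambda,n)$, which forces $\mu(c)>0$.

*Step 3.* The set $g(Q\times B)\cap C$ is weakly compact. By Lemma 2.2, some $\theta\in C^*$ is positive at each of its nonzero points. Put

$$Q_n=\{\mu\in Q:\ g(\mu,b)\in L\text{ and }\theta(g(\mu,b))\ge1/n\text{ for some } b\in B\}.$$

This is the projection of a closed subset of $Q\times B$, and so it is closed.

Moreover, $Q_n\cap D=\emptyset$. Indeed, if $\lambda\in D$ and $g(\lambda,b)\in L$, then $g(\lambda,b)\in C$ and $\nu_\lambda(g(\lambda,b))=0$. The choice of $\nu_\lambda$ gives $g(\lambda,b)=0$. Consequently $Q\setminus Q_n$ is open and dense in $Q$.

By Baire's theorem, there is $\mu\in Q$ belonging to every $O_n$ and to no $Q_n$. Suppose $c=g(\mu,b)\in C$. By (2) and (3), $c\in L$. Since $\mu\notin Q_n$, we have $\theta(c)<1/n$ for all $n$. The choice of $\theta$ gives $c=0$. □

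**Theorem 3.1** *Suppose $C$ satisfies the chain condition. Let $A$ be a weakly compact subset of a Banach space and $B$ a compact space. Let $\varphi:A\times B\to Z$ satisfy the following assumptions:*

*(i) $\varphi$ is continuous from $(A,\mathrm{norm})\times B$ to $(Z,\mathrm{weak})$;*

*(ii) $S(\mu)\neq\emptyset$ for each $\mu\in C^*$, and the graph of $S$ is closed in $C^*\times(A,\mathrm{weak})$.*

*Then (VEP) has a solution. More precisely, $S(\mu)$ contains a solution of (VEP) for every $\mu$ in a dense subset of $C^*$.*

**Proof.** Lemma 2.3 gives a norm continuous selection $s$ of $S$ on a dense $G_\delta$ set $G\subseteq C^*$. The map $g(\mu,b)=-\varphi(s(\mu),b)$ satisfies the assumptions of Lemma 3.1. The inclusion $g(\mu,B)\cap C\subseteq\{0\}$ says that $s(\mu)$ solves (VEP). □

We turn to necessity. In the following game, any strong saddle point produces a functional that is positive at every nonzero point of a prescribed weakly compact set.

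**Theorem 3.2** *Suppose $C$ does not satisfy the chain condition. Then there are reflexive spaces $E_1,E_2$, bounded closed convex sets $X\subseteq E_1$ and $Y\subseteq E_2$, and a continuous biaffine map $f:E_1\times E_2\to Z$ that has no strong $C$-saddle point on $X\times Y$.*

**Proof.** Let $\Gamma\subseteq C$ be uncountable and weakly null, and fix $c\in C\setminus\{0\}$. Take $R$ and $J$ from Lemma 2.1(ii) for $W=\Gamma\cup\{0\}$. Put $E_1=R$, $E_2=\mathbb R\times R^*$ and

$$X=\{x\in B_R:Jx\in C\},\qquad Y=\{(t,p)\in E_2:t\ge0,\ t+\|p\|\le1\},$$

$$f\big(x,(t,p)\big)=tJx-\Big(p(x)+\frac t2\Big)c .$$

Suppose $(x,(t,p))$ is a strong $C$-saddle point. Choose $q\in R^*$ with $\|q\|\le1$ and $q(x)=\|x\|$. Then

$$f\big(x,(t,p)\big)-f\big(x,(0,q)\big)=tJx+\Big(\|x\|-p(x)-\frac t2\Big)c .$$

This vector is not in $C\setminus\{0\}$, while $tJx\in C$. Hence

$$\|x\|\le p(x)+\frac t2. \tag{4}$$

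Assume first that $t=0$. Since $f(0,(0,p))-f(x,(0,p))=p(x)c$, we have $p(x)\le0$, and (4) gives $x=0$. But then $f(0,(0,p))-f(0,(1,0))=c/2\in C\setminus\{0\}$, a contradiction. Therefore $t>0$.

Combining (4) with $p(x)\le(1-t)\|x\|$ now gives $\|x\|\le1/2$. Consequently $x+u/2\in X$ for each $u\in X$, and

$$f\big(x+u/2,(t,p)\big)-f\big(x,(t,p)\big)=\tfrac12\big(tJu-p(u)c\big)\notin C\setminus\{0\}.$$

If $u\ne0$, then $tJu\in C\setminus\{0\}$. It follows that

$$p(u)>0\quad\text{for all } u\in X\setminus\{0\}. \tag{5}$$

The injective operator $J$ is a weak homeomorphism of the weakly compact ball $B_R$ onto its image. Thus $J^{-1}(\Gamma)$ is an uncountable weakly null subset of $X$. The functional $p$ vanishes at all but countably many of its points, contradicting (5). □

**Example 3.1** Let $I$ be uncountable and let $Z=\ell^\infty(I)$ have the pointwise order. In the proof we may take for $\Gamma$ the set of unit vectors and for $J$ the inclusion of $R=\ell^2(I)$. The cone has nonempty interior, the strategy sets lie in Hilbert spaces, and the game has weak saddle points by scalarization. It has no strong saddle point.

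Let $L(E,Z)$ denote the space of bounded linear operators, with the operator norm. For a differentiable $f$ define

$$\langle F_f(a),(h,k)\rangle=-D_xf(a)h+D_yf(a)k .$$

For the map of Theorem 3.2, the operator $F_f$ is continuous and affine on $E=E_1\times E_2$. Since $f$ is biaffine and $\varphi_f(a,b)=-\varphi_f(b,a)$,

$$\varphi_f(a,b)=\langle F_f(a),b-a\rangle=\langle F_f(b),b-a\rangle\quad\text{for all } a,b\in E. \tag{6}$$

**Definition 3.1** Let $A$ be a weakly compact convex subset of a Banach space $E$. A bifunction $\varphi:A\times A\to Z$ is *regular* if it vanishes on the diagonal, is $C$-convex in its second variable, and is continuous from $(A,\mathrm{norm})\times(A,\mathrm{weak})$ to $(Z,\mathrm{weak})$. It is *$C$-monotone* if $\varphi(a,b)+\varphi(b,a)\le_C0$ for all $a,b\in A$.

If $F:A\to L(E,Z)$ is norm continuous, then $\varphi(a,b)=\langle F(a),b-a\rangle$ is regular. To check continuity at $(a_0,b_0)$, write

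$$\varphi(a,b)=\langle F(a)-F(a_0),b-a\rangle+\langle F(a_0),b-a\rangle .$$

The first term tends to zero in norm because $A$ is bounded, and the second is weakly continuous.

**Theorem 3.3** *The following statements, in which $A$ ranges over the weakly compact convex subsets of Banach spaces, are equivalent:*

*(i) $C$ satisfies the chain condition;*

*(ii) (VEP) has a solution for every regular $C$-monotone $\varphi:A\times A\to Z$;*

*(iii) (VEP) has a solution for every regular $\varphi:A\times A\to Z$ such that $\varphi(\cdot,b)$ is bounded and $\mu\circ\varphi(\cdot,b)$ is weakly upper semicontinuous for all $b\in A$ and $\mu\in C^*$.*

**Proof.** Assume (i). It suffices to check assumption (ii) of Theorem 3.1.

If $\varphi$ is regular and $C$-monotone, Lemma 2.4(ii), used in the weak topology, gives

$$\emptyset\ne S(\mu)=\{a\in A:\mu(\varphi(b,a))\le0\text{ for all } b\in A\}. \tag{7}$$

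For fixed $b$, the map $\varphi(b,\cdot)$ is weakly continuous on $A$ and hence bounded. So $(\mu,a)\mapsto\mu(\varphi(b,a))$ is continuous on $C^*\times(A,\mathrm{weak})$, and the graph of $S$ is closed.

If $\varphi$ is as in (iii), then $S(\mu)\ne\emptyset$ by Lemma 2.4(i). The boundedness of $\varphi(\cdot,b)$ makes $(\mu,a)\mapsto\mu(\varphi(a,b))$ upper semicontinuous on $C^*\times(A,\mathrm{weak})$. Again the graph is closed.

If (i) fails, take $f$ from Theorem 3.2 and $A=X\times Y$. By (6), $\varphi_f$ is regular. It is also $C$-monotone, and it is continuous and affine in its first variable. Thus it belongs to both classes. A solution of (VEP) for $\varphi_f$ would be a strong $C$-saddle point of $f$, so there is none. □

## 4 Strong cone saddle points

The first application concerns smooth payoffs on weakly compact strategy sets.

**Theorem 4.1** *The following statements are equivalent:*

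*(i) $C$ satisfies the chain condition;*

*(ii) whenever $X$ and $Y$ are weakly compact convex subsets of Banach spaces, every $Z$-valued function $f$ that is continuously Fréchet differentiable on a neighbourhood of $X\times Y$, and is $C$-concave in $x$ and $C$-convex in $y$ on $X\times Y$, has a strong $C$-saddle point on $X\times Y$.*

**Proof.** Theorem 3.2 shows that (ii) implies (i). Assume (i), and consider the regular bifunction $\varphi(a,b)=\langle F_f(a),b-a\rangle$ on $A=X\times Y$. Let $a=(x,y)$ and $b=(u,v)$. Since $C$ is closed, concavity and convexity give

$$f(u,y)-f(x,y)\le_C D_xf(a)(u-x),\qquad D_yf(a)(v-y)\le_C f(x,v)-f(x,y).$$

Hence $\varphi(a,b)\le_C\varphi_f(a,b)$. As $\varphi_f(a,b)+\varphi_f(b,a)=0$, the bifunction $\varphi$ is $C$-monotone. Theorem 3.3 gives a solution $\bar a$ of (VEP) for $\varphi$. If $\varphi_f(\bar a,b)$ belonged to $-C\setminus\{0\}$, so would $\varphi(\bar a,b)$. Thus $\bar a$ solves (VEP) for $\varphi_f$ and is a strong $C$-saddle point. □

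Theorem 4.1 of [5] concerns a different class of functions. It obtains strong saddle points by adding the assumption $C^\sharp\neq\emptyset$ to the hypotheses used in [8] for weak saddle points. We now find the exact cone condition for that class.

For the rest of this section, $Z\ne\{0\}$ is a topological vector space and $C$ is a convex pointed cone, not necessarily closed, with a fixed point $e\in\operatorname{int}C$.

A map $h$ from a topological space to $Z$ is *$C$-usc* if, for every $x$ and $\varepsilon>0$, we have $h(u)\le_C h(x)+\varepsilon e$ for all $u$ near $x$. It is *$C$-lsc* if $-h$ is $C$-usc. A function $f:X\times Y\to Z$ is *$C$-subconcavelike* in $x$ if, for all $x_1,x_2\in X$, $t\in[0,1]$ and $\varepsilon>0$, there is $x\in X$ with

$$tf(x_1,y)+(1-t)f(x_2,y)\le_C f(x,y)+\varepsilon e\quad\text{for all } y\in Y.$$

It is *$C$-subconcavelike-subconvexlike* if, in addition, $-f$ has the corresponding property in $y$. These definitions are equivalent to those of [5].

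We need a variant of the usual Zorn argument for efficient points (compare [7]).

**Lemma 4.1** *Let $T$ be a compact space and let $d:T\times T\to[0,\infty]$, not necessarily symmetric, satisfy the triangle inequality. Suppose that, for each $t$, $d(t,t)=0$ and $d(t,t')\to0$ as $t'\to t$. Then:*

*(i) for each $\varepsilon>0$ there is a finite set $T_\varepsilon\subseteq T$ with $\min_{s\in T_\varepsilon}d(s,t)<\varepsilon$ for all $t\in T$;*

*(ii) for each $t\in T$ there is $\bar t\in T$ with $d(\bar t,t)=0$ such that, for every sequence $(t_n)$, $d(t_n,\bar t)\to0$ implies $d(\bar t,t_n)\to0$.*

**Proof.** Part (i) follows from compactness.

The triangle inequality shows that $d(\cdot,t)$ is lower semicontinuous. Hence the nonempty sets $M_t=\{s:d(s,t)=0\}$ are closed, and $s\in M_t$ implies $M_s\subseteq M_t$. By compactness and Zorn's lemma, each $M_t$ contains a minimal set $M_{\bar t}$ of this form. Then $d(\bar t,t)=0$, and by minimality $d(s,\bar t)=0$ implies $d(\bar t,s)=0$.

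Suppose $d(t_n,\bar t)\to0$ while, after passing to a subsequence, $d(\bar t,t_n)\ge\delta>0$ for all $n$. A cluster point $s$ of $(t_n)$ satisfies $d(s,\bar t)=0$, so $d(\bar t,s)=0$. Then $d(\bar t,t_n)\le d(s,t_n)<\delta$ for some $n$, a contradiction. □

**Proposition 4.1** *Suppose $C\cap(-\operatorname{cl}C)=\{0\}$. Let $A$ and $B$ be compact spaces, and let $\varphi:A\times B\to Z$ be $C$-usc in its first variable and $C$-lsc in its second. If $S(\mu)\neq\emptyset$ for all $\mu\in C^*$, then (VEP) has a solution.*

**Proof.** The Gerstewitz functional $\xi(z)=\min\{t\in\mathbb R:te-z\in\operatorname{cl}C\}$ is finite, continuous and sublinear, and $\xi(z)\le0$ exactly when $z\in-\operatorname{cl}C$. Put $\eta=\max(\xi,0)$ and

$$d_a(b,b')=\eta\big(\varphi(a,b)-\varphi(a,b')\big),\qquad d(a,a')=\sup_{b\in B}\inf_{b'\in B}\eta\big(\varphi(a',b')-\varphi(a,b)\big).$$

These functions vanish on the diagonal and satisfy the triangle inequality. Since $\varphi(a,\cdot)$ is $C$-lsc, Lemma 4.1 applies to $(B,d_a)$. Let $B_{a,\varepsilon}$ be the finite sets it provides.

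For $a'$ near $a$, we have $\eta(\varphi(a',b')-\varphi(a,b'))\le\varepsilon$ for all $b'\in B_{a,\varepsilon}$, and therefore $d(a,a')\le2\varepsilon$. So Lemma 4.1 also applies to $(A,d)$ and provides finite sets $A_\varepsilon$.

Put $A^0=\bigcup_nA_{1/n}$ and $B^0_a=\bigcup_nB_{a,1/n}$. Enumerate the countable set

$$Z^0=\{\varphi(a,b):a\in A^0,\ b\in B^0_a\}$$

as $z_1,z_2,\dots$, allowing repetitions. By the Hahn–Banach theorem there are linear functionals $\mu_j\le\xi$ with $\mu_j(-z_j)=\xi(-z_j)$. They belong to $C^*$, as does $\mu=\sum_j2^{-j}\mu_j$, which is also dominated by $\xi$.

Take $a\in S(\mu)$, and let $\bar a$ correspond to $a$ as in Lemma 4.1(ii). Since $d(\bar a,a)=0$ and $\mu\le\eta$, we have $\bar a\in S(\mu)$. We show that $\bar a$ solves (VEP).

Suppose $\varphi(\bar a,b)=-c$ with $c\in C$. Let $\bar b$ correspond to $b$ as in Lemma 4.1(ii) for $d_{\bar a}$, and put $z=\varphi(\bar a,\bar b)$. Then $\xi(z+c)\le0$, so $z\in-\operatorname{cl}C$ and $\mu_j(z)\le0$ for all $j$. As $\mu(z)\ge0$, it follows that

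$$\mu_j(z)=0\quad\text{for all } j. \tag{8}$$

Choose $a_n\in A^0$ with $d(a_n,\bar a)\to0$. Then also $d(\bar a,a_n)\to0$. By this second limit and the choice of $B^0_{a_n}$, there are $w_n\in\varphi(a_n,B^0_{a_n})\subseteq Z^0$ with $\eta(w_n-z)\to0$. By the first limit, there are $b_n\in B$ with $\eta(\varphi(\bar a,b_n)-w_n)\to0$.

Thus $d_{\bar a}(b_n,\bar b)\to0$. By the choice of $\bar b$, also $d_{\bar a}(\bar b,b_n)\to0$, and hence $\eta(z-w_n)\to0$. Writing $w_n=z_{j(n)}$ and using (8), we obtain

$$\xi(-z)\le\xi(w_n-z)+\xi(-w_n)=\xi(w_n-z)+\mu_{j(n)}(z-w_n)\le\eta(w_n-z)+\eta(z-w_n).$$

The right-hand side tends to zero, so $\xi(c)\le\xi(z+c)+\xi(-z)\le0$. Hence $c\in C\cap(-\operatorname{cl}C)=\{0\}$. □

**Theorem 4.2** *Let $C$ be a convex pointed cone with nonempty interior in a topological vector space $Z\neq\{0\}$. The following statements are equivalent:*

*(i) $C\cap(-\operatorname{cl}C)=\{0\}$;*

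*(ii) for all compact spaces $X$ and $Y$, every $C$-subconcavelike-subconvexlike $f:X\times Y\to Z$ that is $C$-usc in $x$ and $C$-lsc in $y$ has a strong $C$-saddle point.*

*In particular, (ii) holds whenever $C$ is closed.*

**Proof.** Assume (i), and put $A=B=X\times Y$. The bifunction $\varphi_f$ is $C$-usc in its first variable, $C$-lsc in its second, and $C$-subconcavelike-subconvexlike. By Proposition 4.1, it suffices to solve (EP) for $\psi=\mu\circ\varphi_f$ with $\mu\in C^*$. We use the separation argument of [19, 5].

If there is no solution, compactness gives $\varepsilon>0$ and $b_1,\dots,b_n$ with $\min_j\psi(a,b_j)<-\varepsilon$ for all $a$. The set

$$\{r\in\mathbb R^n:\text{ for some } a\in A,\ r_j<\psi(a,b_j)\text{ for all } j\}$$

is open, convex and stable under subtraction of nonnegative vectors. It does not contain $(-\varepsilon,\dots,-\varepsilon)$. Separation gives $\lambda_j\ge0$ with $\sum_j\lambda_j=1$ and $\sum_j\lambda_j\psi(a,b_j)\le-\varepsilon$ for all $a$. By subconvexlikeness, some $b$ satisfies $\psi(a,b)\le-\varepsilon/2$ for all $a$. This contradicts $\psi(b,b)=0$.

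Conversely, let $c\ne0$ belong to $C\cap(-\operatorname{cl}C)$. Then $\alpha e+\beta c\in\operatorname{int}C\subseteq C\setminus\{0\}$ for all $\alpha>0$ and $\beta\in\mathbb R$. On $[0,1]^2$ consider the continuous biaffine function

$$f(x,y)=-xy\,e+(x+y)c .$$

At a strong saddle point, optimality of $x$ gives $x=0$ if $y>0$, and $x=1$ if $y=0$. Optimality of $y$ gives $y=0$ if $x=0$, and $y=1$ if $x>0$. These requirements are incompatible. □

Condition (i) is an Archimedean requirement of the kind used by Aumann [3], and the last game is a version of Fishburn's observation [16] that games with lexicographic payoffs may have no equilibrium.

Theorem 4.2 shows that, for closed cones, both the base and the metrizability can be removed from [5, Theorem 4.1]. This is consistent with Example 3.1, whose payoff is not $C$-usc in the weak topology.

## 5 Strong Stampacchia and Minty inequalities

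We return to a closed convex pointed cone $C$ in a Banach space $Z$. Let $A$ be a convex subset of a Banach space $E$, and let $F:A\to L(E,Z)$. The strong Stampacchia and Minty inequalities are

$$\text{find }\bar a\in A\text{ such that }\langle F(\bar a),b-\bar a\rangle\notin-C\setminus\{0\}\text{ for all } b\in A, \tag{SVI}$$

$$\text{find }\bar a\in A\text{ such that }\langle F(b),b-\bar a\rangle\notin-C\setminus\{0\}\text{ for all } b\in A. \tag{MVI}$$

The operator $F$ is *$C$-monotone* if $\langle F(b)-F(a),b-a\rangle\in C$ for all $a,b$ in its domain. It is *hemicontinuous* if $t\mapsto\langle F(a+t(b-a)),b-a\rangle$ is continuous at $0^+$ for all such $a,b$.

For continuous monotone operators on weakly compact convex sets, the next theorem determines the closed cones for which the existence question of [10] has a positive answer.

**Theorem 5.1** *The following statements are equivalent:*

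*(i) $C$ satisfies the chain condition;*

*(ii) (SVI) has a solution for every weakly compact convex subset $A$ of a Banach space $E$ and every norm continuous $C$-monotone $F:A\to L(E,Z)$;*

*(iii) (MVI) has a solution for all such $A$ and $F$;*

*(iv) (MVI) has a solution whenever $E$ is reflexive, $A$ is bounded, closed and convex, and $F:E\to L(E,Z)$ is continuous, affine and $C$-monotone.*

**Proof.** Under (i), apply Theorem 3.3 to the regular $C$-monotone bifunction $\langle F(a),b-a\rangle$. This gives (ii).

By monotonicity, $\langle F(\bar a),b-\bar a\rangle\le_C\langle F(b),b-\bar a\rangle$. Hence every solution of (SVI) solves (MVI), and (ii) implies (iii). Statement (iv) is a special case of (iii).

If (i) fails, take $f$ from Theorem 3.2, $A=X\times Y$ and $F=F_f$. By (6), $F$ is $C$-monotone, and both (SVI) and (MVI) coincide with (VEP) for $\varphi_f$. This problem has no solution, so (iv) fails. □

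Together with Proposition 2.1(i), this shows that for reflexive $Z$ the usual assumption on the cone cannot be weakened.

**Corollary 5.1** *Let $Z$ be reflexive and $C\ne\{0\}$. Each of the solvability statements in Theorems 3.3, 4.1 and 5.1 holds if and only if $C$ has a base.*

For the pointwise order of $\mathcal C(K)$ the exact condition is weaker than a base, and it remains sufficient for hemicontinuous operators.

**Theorem 5.2** *Let $K$ be a nonempty compact Hausdorff space, $Z=\mathcal C(K)$, and $C$ the cone of nonnegative functions. The following statements are equivalent:*

*(i) $K$ is ccc;*

*(ii) (SVI) has a solution for every weakly compact convex subset $A$ of a Banach space $E$ and every $F:E\to L(E,Z)$ that is $C$-monotone and hemicontinuous on $E$.*

**Proof.** If $K$ is not ccc, then $C$ fails the chain condition, and the affine operator in the proof of Theorem 5.1 violates (ii). Assume (i), and put $\varphi(a,b)=\langle F(a),b-a\rangle$.

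*Step 1.* Lemma 2.4(ii) still gives (7), and $\varphi(b,\cdot)$ is continuous and affine. So $S$ has nonempty values and a closed graph in $C^*\times(A,\mathrm{weak})$.

For $\mu\in C^*$, the monotone operator $a\mapsto\mu\circ F(a)$ from $E$ to $E^*$ is everywhere defined and hence locally bounded [21]. Let $a_n\to a$ in norm, and let $\ell$ be a weak* cluster point of $(\mu\circ F(a_n))$. Then $(\mu\circ F(b)-\ell)(b-a)\ge0$ for all $b\in E$. Taking $b=a+th$ and letting $t\downarrow0$ gives $\ell=\mu\circ F(a)$. Since $Z^*=C^*-C^*$, we conclude that

$$a_n\to a\text{ in norm}\quad\Longrightarrow\quad\langle F(a_n),h\rangle\to\langle F(a),h\rangle\text{ weakly, for all } h\in E. \tag{9}$$

*Step 2.* For a countable set $D\subseteq A$, let $Z_D$ be the closed linear span of the sets $F(a)(A-A)$, $a\in D$. These sets are weakly compact, so $Z_D$ is separable by Lemma 2.1(iv).

Starting with a singleton $K_1$, choose increasing countable sets $K_n\subseteq K$ and $D_n\subseteq A$ with the following properties:

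(a) $D_n$ is stable under rational convex combinations;

(b) $D_n$ meets $S(\mu)$ for each finite nonnegative rational combination $\mu$ of Dirac measures at points of $K_n$;

(c) $\|z\|=\sup_{k\in K_{n+1}}|z(k)|$ for all $z\in Z_{D_n}$.

Property (c) can be arranged because $Z_{D_n}$ is separable. Put $D=\bigcup_nD_n$ and $\bigcup_nK_n=\{k_1,k_2,\dots\}$, allowing repetitions. Since $\bigcup_nZ_{D_n}$ is dense in $Z_D$,

$$\|z\|=\sup_j|z(k_j)|\quad\text{for all } z\in Z_D. \tag{10}$$

*Step 3.* Let $\mu=\sum_j2^{-j}\delta_{k_j}$, with partial sums $\mu_m$. By (b) there are points $a_m\in D\cap S(\mu_m)$. A weak cluster point $\bar a$ of $(a_m)$ belongs to $S(\mu)$, because the graph of $S$ is closed.

By (a), the norm closure of $D$ is convex and hence weakly closed. Thus $\bar a$ is the norm limit of a sequence in $D$. By (9), $z=\langle F(\bar a),b-\bar a\rangle$ belongs to $Z_D$ for each $b\in A$. If $z\in-C$, then $\mu(z)\ge0$ forces $z(k_j)=0$ for all $j$, and (10) gives $z=0$. Therefore $\bar a$ solves (SVI). □

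Theorem 5.2 applies to the Gaifman cone of Example 2.1, for which the scalarization arguments of [5, 18] are not available. We have not proved that hemicontinuity suffices for an arbitrary cone satisfying the chain condition, since Step 3 of Lemma 3.1 uses joint continuity.
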